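# How Many Nats Can an RKHS Discriminator Measure? An Exact Threshold for Kullback–Leibler Divergence Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A logistic discriminator trained on $m$ samples from each of two distributions yields an estimate of their Kullback–Leibler (KL) divergence. Ghimire, Gyawali and Wang stabilized this estimate by controlling the discriminator in a Reproducing Kernel Hilbert Space (RKHS). They found that large divergences between Gaussians were then underestimated, and left the cause open. We determine how far such control can go. For two unit-covariance Gaussians and a smooth kernel of bandwidth $s$, the largest measurable divergence is $\kappa(s)\log m$. The function $\kappa$ is explicit, lies strictly between $1$ and $4$ for Gaussian kernels, and has these two values as its limits. Below the threshold, the ordinary discriminator estimate has polynomially small error, and the divergence can be certified beyond the $\log m$ barrier of McAllester and Stratos. Above it, every estimator fails, even though the RKHS ball contains the true log density ratio. For finite $s$, the largest certifiable value then falls back to $\log m$. The constant $\kappa(s)$ comes from a free boundary problem in the complex plane, which we solve explicitly.

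## 1 Introduction

Estimating KL divergence from samples is a routine step in variational inference and representation learning. A common method trains a logistic discriminator and averages its logit [19]. Ghimire, Gyawali and Wang [1] split the error of this method into a deviation from the mean, a discriminator-induced error, and a bias. They studied the first term through the complexity of an RKHS and left the other two open.

Their experiments show why the other terms matter. With $m=5000$ Gaussian samples and complexity control, true divergences of $1.3$, $13.8$ and $61.1$ were estimated as about $1.5$, $13.6$ and $24$. The failure at $61.1$ is unexplained. So is the success at $13.8$, because no distribution-free confidence bound can exceed $\log m\approx 8.5$ [3]. An RKHS assumption may therefore extend the range of an estimator, but only by a limited amount.

We compute that amount for Gaussians with equal covariance. We give the method its most favorable setting: the true log ratio lies in a known RKHS ball, so there is no bias, and the deviation from the mean is negligible. We show that the number of samples needed to measure a divergence $D$ is

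$$m=\exp\big((1+o(1))\,D/\kappa(s)\big).$$

The lower bound holds for all estimators, and the logistic discriminator attains it.

The mechanism is extrapolation. The data reveal the log ratio only where the two samples overlap, whereas the divergence depends on its values near the mean of the first distribution. Functions in a Gaussian RKHS are entire, so information spreads from the overlap to a bounded region of the complex plane. We find this region exactly. The threshold is the point at which its boundary crosses the mean.

## 2 Related Works

Convergence rates for variational KL estimators are known for kernel classes [5, 7] and neural networks [6], and for local polynomial methods under smoothness of the ratio [8]. The sequel to [1] studies consistency of an RKHS discriminator [2]. These works do not identify the largest divergence that a given sample size can resolve. Bach [9] analyzes regularized ratio estimators in the Gaussian location model, in the different regime where dimension grows with sample size.

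The closest lower bound is that of McAllester and Stratos [3]. They mix a mass $1/m$ of one distribution into the other to cap distribution-free confidence bounds at $\log m$, and they note that additional assumptions might lift the cap. Song and Ermon [4] show that the variance of standard variational estimators grows like $e^D$. Our lower bound also uses an undetectable perturbation, but the perturbation must stay in an RKHS ball, and this changes the exponent. The failure of classifiers on well-separated distributions is known as the density chasm [10]. It is discussed qualitatively for our Gaussian pair in [11].

On the analytic side, Batenkov, Demanet and Mhaskar [12] use weighted potential theory to extrapolate entire functions of given order and type from a rapidly decaying window. Our functions grow only in the imaginary direction, at the same quadratic order as the window decays, and this produces a free boundary. Combining an obstacle problem with Hörmander's estimate is a technique from the theory of weighted Bergman kernels [13]. Our likelihood bound is the standard Hellinger argument [14]. To our knowledge, the explicit solution of this obstacle problem and the threshold $\kappa(s)$ are new.

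## 3 Preliminaries

**Kernels and Bandwidth:** Fix the dimension $n$. Let $k(x)=\int e^{i\xi\cdot x}\hat k(\xi)\,d\xi$, where $\hat k\ge0$ is continuous, even, and has all moments finite. We assume that

$$s^2=\lim_{|\xi|\to\infty}\frac{-2\log\hat k(\xi)}{|\xi|^2}\in[0,\infty]$$

exists, and that $\hat k>0$ everywhere if $s<\infty$. We call $s$ the bandwidth. The Gaussian kernel $e^{-|x|^2/2r^2}$ has $s=r$. The Cauchy kernel $\prod_i(1+x_i^2)^{-1}$ has $s=0$, and band-limited kernels have $s=\infty$.

Functions in the RKHS $\mathcal H_k$ satisfy $\|\partial^\nu g\|_\infty\le C_\nu\|g\|$ for every multi-index $\nu$. Write $\mathcal G_r$ for the Gaussian RKHS of bandwidth $r$. Comparing spectral densities gives continuous inclusions

$$\mathcal H_k\subset\mathcal G_r\quad(0<r<s),\qquad \mathcal G_r\subset\mathcal H_k\quad(r>s).\tag{1}$$

**The Gaussian RKHS in the Complex Plane:** Put $\beta=4/r^2$ and $z=x+iy$. By [15], $\mathcal G_r(\mathbb R)$ consists of the entire functions that are real on $\mathbb R$ and have finite norm

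$$\|g\|^2=\frac1{\pi r^2}\int_{\mathbb C}|g|^2e^{-\beta y^2/2}\,dx\,dy.\qquad\text{They satisfy } |g(z)|^2\le\|g\|^2e^{\beta y^2/2}.\tag{2}$$

The space $\mathcal G_r(\mathbb R^n)$ is the $n$-fold tensor product, and restriction to a line does not increase the norm.

**Hörmander's Estimate** [16, Lemma 4.4.1]: Let $\varphi\in C^2(\mathbb C)$ with $\Delta\varphi>0$, and let $\Theta$ be smooth with compact support. Then $\bar\partial v=\Theta$ has a solution with

$$\int|v|^2e^{-\varphi}\le8\int|\Theta|^2e^{-\varphi}/\Delta\varphi.\tag{3}$$

## 4 Problem Formulation and Contribution

**The Discriminator:** Write $\ell=\log m$. We use the kernel $K(x,t)=x\cdot t+k(x-t)$, whose linear part makes the Gaussian log ratio exactly representable. Its RKHS consists of the functions $a\cdot x+g(x)$, with squared norm $|a|^2+\|g\|_{\mathcal H_k}^2$. The hypothesis space $h$ is the ball of radius $R=R_m$, where

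$$R/\ell\to\infty,\qquad R=m^{o(1)}.$$

For example, $R=\ell^2$ is allowed. We observe independent samples $X_1,\dots,X_m\sim p$ and $Y_1,\dots,Y_m\sim q$. With $\sigma$ the sigmoid, the estimator studied in [1] is $KL_m(f_h^m)$, where

$$f^m_h\in\arg\max_{f\in h}\frac1m\sum_i\big[\log\sigma(f(X_i))+\log\sigma(-f(Y_i))\big],\qquad KL_m(f)=\frac1m\sum_if(X_i).$$

Let $\mathcal M$ be the set of all pairs of probability densities with $p=e^{f^*}q$ for some $f^*\in h$. A *certificate* is a sequence of statistics $L_m$ with $\sup_{\mathcal M}\Pr(L_m>KL(p\|q))\to0$.

**The Benchmark:** Fix $d>0$ and define $\mu>0$ by $2\mu^2=d\ell$. Let

$$p_0=N(\mu e_1,I),\qquad q_0=N(-\mu e_1,I).$$

The log ratio is $f_0=2\mu x_1$, and $KL(p_0\|q_0)=d\ell$. Writing $x=(x_1,x')$, put

$$\rho=p_0+q_0,\qquad w=\min(p_0,q_0)=(2\pi)^{-n/2}e^{-(|x_1|+\mu)^2/2-|x'|^2/2}.$$

We measure performance over the pairs whose tails and overlap are essentially no worse than these:

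$$\mathcal P=\Big\{(p,q)\in\mathcal M:\ p+q\le2\rho,\ \ \int\big(w/2-\min(p,q)\big)_+\le1/m\Big\}.$$

For large $m$, this class contains both the benchmark and the pair $p=q=\rho/2$. Knowing $d$ therefore does not reveal the divergence.

**Sources of Error:** The bias vanishes on $\mathcal P$. The deviation $\sup_{f\in h}|KL_m(f)-E_pf|$ equals $R$ times the error of the empirical mean embedding. Its second moment is therefore at most $R^2E_pK(X,X)/m=m^{-1+o(1)}$, for every $d$. Only the discriminator-induced error can be large.

**Overview of Contributions:** Section 5 constructs a potential and defines $\kappa$. Section 6 proves that the estimator succeeds when $d<\kappa(s)$ (Theorem 1). Section 7 constructs pairs indistinguishable from the benchmark when $d>\kappa(s)$ (Theorem 2). Section 8 combines the two.

Throughout, $m$ is sufficiently large. The positive constants $C$ and $\gamma$ may change from line to line, and they do not depend on $m$ or on the pair. All $o(1)$ terms are uniform over $\mathcal P$.

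## 5 Constructing the Potential

Fix $r\in(0,\infty)$, $\beta=4/r^2$ and $T>\operatorname{arsinh}(r/2)$. For odd $j\ge1$ put

$$B_j=\beta\sinh^2jT>1,\qquad \alpha_j=\frac{4(-1)^{(j-1)/2}}{\pi j},\qquad a_j=\frac{\alpha_j}{B_j-1}.$$

With all sums over odd $j$, define

$$c=\sum a_j,\qquad b=\sum a_j\cosh jT,\qquad \tau=\frac14\sum a_j^2B_j\,(B_j-1+2jT\coth jT).\tag{4}$$

**Lemma 1.** *We have $0<c<b$. There are a bounded Jordan domain $\Omega\subset\mathbb C$, with $\Omega\cap\mathbb R=(-b,b)$ and $\overline\Omega\cap\mathbb R=[-b,b]$, and a continuous subharmonic function $V$ on $\mathbb C$ such that:*

1. *$V$ is harmonic on $\Omega\setminus[-c,c]$;*
2. *$V=\beta y^2/2$ outside $\Omega$, and $V<\beta y^2/2$ in $\Omega$;*
3. *for real $x$, $V(x)\le(|x|+1)^2/2-\tau$, with equality exactly on $[-c,c]$.*

*Proof Sketch.* Parametrize $\Omega\setminus[-c,c]$ by $z=\sum a_j\cosh j\omega$, where $0<\operatorname{Re}\omega<T$. The boundary conditions on $\nabla V$ then decouple into Fourier modes. Rewriting the series as a positive combination of arctangents proves that the map is injective and that $V$ is subharmonic. The full proof is in Appendix A. ∎

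One should think of $V$ as the largest possible value of $\mu^{-2}\log|u(\mu z)|^2$, where $u$ is the error of the discriminator. The RKHS norm imposes the ceiling in item 2. A sample of size $e^{\tau\mu^2}$ imposes the ceiling in item 3. The error is then small on $(-b\mu,b\mu)$, so the critical case is $b=1$.

**Lemma 2.** *For each $r\in(0,\infty)$ there is a unique $T=T_r$ with $b=1$. Define*

$$\boxed{\ \kappa(r)=2/\tau\quad\text{at }T=T_r.\ }$$

*Then $\kappa$ is continuous, $1<\kappa(r)<4$, and $\kappa(r)$ tends to $1$ as $r\to0$ and to $4$ as $r\to\infty$.*

The proof is also in Appendix A. We set $\kappa(0)=1$ and $\kappa(\infty)=4$.

## 6 Bounding the Error Below the Threshold

Lemma 3 shows that the discriminator is accurate on the overlap, and Lemma 4 carries this accuracy to the means.

Let $Q=[-\ell,\ell]^n$. Let $J(f)$ be the training objective with the terms from samples outside $Q$ deleted. Let $N$ be the size of a smallest $1/m$-net of $h$ in the supremum norm on $Q$.

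The cube $Q$ is covered by $O(\ell^n)$ unit cubes, and on each of them $h$ is bounded in $C^j$ by $C_jR\ell$. The unit ball of $C^j$ on a unit cube has $\varepsilon$-entropy $O(\varepsilon^{-n/j})$ [17, Theorem 2.7.1]. Hence $\log N\le C_j\ell^n(R\ell m)^{n/j}$ for every $j$, and

$$\delta:=\frac{2\log(mN)+6}{m}=m^{-1+o(1)}.$$

Define the set of near-maximizers $\mathcal C=\{f\in h:J(f)\ge\sup_hJ-\delta\}$.

**Lemma 3.** *For every $(p,q)\in\mathcal M$, with probability at least $1-1/m$, we have $f^*\in\mathcal C$ and*

$$\int_Q\min(p,q)\,\min\{(f-f^*)^2,1\}\le C\delta\qquad\text{for all }f\in\mathcal C.$$

*Proof.* Put

$$H(f)=\int_Q(p+q)\sum_\pm\Big(\sqrt{\sigma(\pm f)}-\sqrt{\sigma(\pm f^*)}\Big)^2.$$

By independence, $Ee^{m(J(f)-J(f^*))/2}=(A_pA_q)^m$, where

$$A_p=p(Q^c)+\int_Q(p+q)\sqrt{\sigma(f)\sigma(f^*)},$$

and $A_q$ is defined likewise with $q,-f,-f^*$. Since $A_p+A_q=2-H(f)/2$, the expectation is at most $(1-H(f)/4)^{2m}\le e^{-mH(f)/2}$.

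Apply Markov's inequality at each point of the net. In the supremum norm on $Q$, $J$ is $2$-Lipschitz and $H$ is $4$-Lipschitz. So, with probability at least $1-1/m$,

$$J(f)-J(f^*)+H(f)\le\delta\qquad\text{for all }f\in h.$$

This gives $f^*\in\mathcal C$, and $H\le2\delta$ on $\mathcal C$.

Finally, where $f^*\le0$ we have $\min(p,q)=(p+q)\sigma(f^*)$. Because $(\log\sigma)'\ge\sigma(-1)$ on $(-\infty,1]$, we also have there

$$\Big|\sqrt{\sigma(f)/\sigma(f^*)}-1\Big|\ge C^{-1}\min\{|f-f^*|,1\}.$$

The case $f^*>0$ is symmetric. ∎

**Lemma 4.** *Let $d<\kappa(s)$. There are $\eta,\gamma>0$ with the following property. If $\|u\|_{\mathcal H_K}\le2R$ and $\int_Qw\min(u^2,1)\le m^{-1+o(1)}$, then*

$$|u|\le m^{-\gamma}\quad\text{on}\quad A=\{|x_1|\le(1+\eta)\mu,\ |x'|\le\eta\mu\}.$$

*Proof.* Consider the unit cube $I\subset Q$ centered at a point $x$ with $|x|=O(\mu)$. On $I$ we have $w\ge w(x)m^{-o(1)}$, and $u$ and its derivatives of any fixed order are bounded by $m^{o(1)}$. Thus $\int_Iu^2\le m^{o(1)}/(mw(x))$.

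For $j>n/2$, the Sobolev interpolation inequality [18, Theorem 5.8] states that

$$\sup_I|u|\le C_j\|u\|_{L^2(I)}^{1-n/(2j)}\|u\|_{H^j(I)}^{n/(2j)}.$$

Since $mw(x)\le m$ and $j$ is arbitrary, we obtain $u(x)^2\le m^{o(1)}/(mw(x))$. Now use $m=e^{2\mu^2/d}$. For bounded real $t$ and $|x'|\le\eta\mu$,

$$\mu^{-2}\log u(\mu t,x')^2\le\frac{(|t|+1)^2}2+\frac{\eta^2}2-\frac2d+o(1).\tag{5}$$

If $d<1$ and $\eta$ is small, the right side is at most a negative constant for $|t|\le1+\eta$, and we are done.

Otherwise $s>0$. By Lemma 2 we may choose $0<r<s$ with $d<\kappa(r)$. Appendix A shows that $b$ is strictly decreasing in $T$, and that $b$ and $\tau$ are continuous. So we may take $T$ slightly below $T_r$, and then $\eta$ small, so that

$$b>1+\eta,\qquad\tau+\eta^2/2<2/d.$$

Fix $|x'|\le\eta\mu$. By (1) and (2), $u(\cdot,x')$ is entire, and the subharmonic function $v(z)=\mu^{-2}\log|u(\mu z,x')|^2$ satisfies $v\le\beta y^2/2+o(1)$ on $\overline\Omega$. Here the linear part of $u$ is $O(R\mu)=m^{o(1)}$ and is absorbed in the $o(1)$.

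It follows that $v\le V+o(1)$ on $\partial\Omega$. By (5), the same holds on $[-c,c]$. The maximum principle extends this bound to all of $\Omega$. By Lemma 1, $V$ is negative on the compact interval $[-1-\eta,1+\eta]$, which proves the claim. ∎

Define

$$L_m=\inf_{f\in\mathcal C}\frac1m\sum_i\min\{f(X_i),m^{1/4}\}-m^{-1/8}.$$

Neither $L_m$ nor $f^m_h$ uses knowledge of $d$.

**Theorem 1.** *The statistic $L_m$ is a certificate. If $d<\kappa(s)$, there is $\gamma>0$ such that for every $(p,q)\in\mathcal P$, with probability at least $1-m^{-\gamma}$,*

$$|KL_m(f_h^m)-KL(p\|q)|\le m^{-\gamma}\qquad\text{and}\qquad|L_m-KL(p\|q)|\le m^{-\gamma}.$$

*Proof.* For $(p,q)\in\mathcal M$, let $Z=\min\{f^*(X_1),m^{1/4}\}$. Then $EZ\le KL(p\|q)$ and

$$EZ^2\le m^{1/2}+E_q\big[e^{f^*}(f^*)^21_{f^*<0}\big]\le m^{1/2}+1.$$

Chebyshev's inequality and the event $f^*\in\mathcal C$ give $\Pr(L_m>KL(p\|q))\le1/m+2m^{-1/4}$.

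Now let $(p,q)\in\mathcal P$. On the event of Lemma 3, the overlap condition in $\mathcal P$ shows that Lemma 4 applies to $u=f-f^*$ for every $f\in\mathcal C$. Since $p+q\le2\rho$, the following also hold with probability $1-O(m^{-\gamma})$:

- All samples lie in $Q$, by the Gaussian tail bound.
- At most a fraction $m^{-\gamma}$ of the $X_i$ lie outside $A$, by Markov's inequality and $p(A^c)\le Ce^{-\eta^2\mu^2/4}$.
- $|KL_m(f^*)-KL(p\|q)|\le m^{-1/4}$, because $E_p(f^*)^2\le m^{o(1)}$.

Every $f\in h$ is bounded by $m^{o(1)}$ on $Q$. After decreasing $\gamma$, we therefore have $|KL_m(f)-KL(p\|q)|\le m^{-\gamma}$ for all $f\in\mathcal C$. Since all samples lie in $Q$, we have $f_h^m\in\mathcal C$, and the truncation in $L_m$ is inactive. Both claims follow. ∎

## 7 Lower Bound Above the Threshold

Suppose now that the mean lies outside $\mu\overline\Omega$. We would like to change the log ratio there by adding a kernel bump, but the tail of the bump could be detected on the overlap. The next lemma suppresses that tail at an exponentially small cost in norm.

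**Lemma 5.** *Fix $r$ and $T$ with $b<1$, and put $k_\mu(z)=e^{-(z-\mu)^2/2r^2}$. For large $\mu$ there is $g\in\mathcal G_r(\mathbb R)$ such that, uniformly in $x\in\mathbb R$,*

$$\|g-k_\mu\|\le e^{-\gamma\mu^2},\qquad g(x)^2\le\exp\big\{(|x|+\mu)^2/2-\tau\mu^2+o(\mu^2)\big\}.$$

*Proof.* Let $\varphi(z)=\mu^2V(z/\mu)$. This function is subharmonic and at most $\beta y^2/2$, with equality outside $\mu\Omega$.

Choose $\eta>0$ so that the disc $|z-\mu|\le2\eta\mu$ misses $\mu\overline\Omega$. Let $0\le\chi\le1$ be a smooth cutoff supported in this disc, equal to $1$ on $|z-\mu|\le\eta\mu$, with $|\nabla\chi|\le C$. Put $\Theta=k_\mu\bar\partial\chi$. Since

$$|k_\mu|^2e^{-\beta y^2/2}=e^{-|z-\mu|^2/r^2},$$

we have $\int|\Theta|^2e^{-\varphi}\le Ce^{-\eta^2\mu^2/r^2}$.

Let $\varphi_\varepsilon$ be the radial mollification of $\varphi$ at scale $\varepsilon$, plus $\varepsilon|z|^2$. These weights are smooth and strictly subharmonic, and they decrease to $\varphi$ as $\varepsilon\downarrow0$. For small $\varepsilon$, they satisfy $\Delta\varphi_\varepsilon\ge\beta$ on the support of $\Theta$. Apply (3) to each weight, take a weak limit in $L^2_{\rm loc}$, and use monotone convergence. This gives $v$ with

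$$\bar\partial v=\Theta,\qquad\int|v|^2e^{-\varphi}\le Ce^{-\eta^2\mu^2/r^2}.$$

The function $g=\chi k_\mu-v$ is entire. We have $g-k_\mu=-(1-\chi)k_\mu-v$ and $e^{-\beta y^2/2}\le e^{-\varphi}$, so the integral in (2) gives the first bound.

We also have $\int|g|^2e^{-\varphi}\le C$. The function $V$ is uniformly continuous on the strip $|y|\le1$. The sub-mean inequality on the unit disc about a real point $x$ therefore gives

$$|g(x)|^2\le C\exp\Big(\sup_{|z-x|\le1}\varphi(z)\Big)\le e^{\varphi(x)+o(\mu^2)}.$$

Item 3 of Lemma 1 now gives the second bound. Finally, replace $g(z)$ by $(g(z)+\overline{g(\bar z)})/2$. This function is real on $\mathbb R$ and obeys both bounds. ∎

**Theorem 2.** *Let $d>\kappa(s)$. Fix any $d'>1$ if $s<\infty$, or any $d'\ge d/2$ if $s=\infty$. There are pairs $(p,q)\in\mathcal P$ with*

$$KL(p\|q)=(d'+o(1))\log m\qquad\text{and}\qquad\mathrm{TV}\big(p^{\otimes m}\otimes q^{\otimes m},\ p_0^{\otimes m}\otimes q_0^{\otimes m}\big)\to0.$$

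*Proof.* **Reduction.** For an odd function $f\in h$, put $p=\rho\,\sigma(f)$ and $q=\rho\,\sigma(-f)$. Since $\rho$ is even and has mass $2$, these are probability densities. Their log ratio is $f$, and the choice $f=f_0$ gives the benchmark. It suffices to find an odd $f\in h$ with

$$\mathsf H:=\int(\sqrt p-\sqrt{p_0})^2+(\sqrt q-\sqrt{q_0})^2\le m^{-1-\gamma},\qquad E_{p_0}f=(d'+o(1))\ell.\tag{6}$$

Indeed, (6) has three consequences.

- The squared Hellinger distance between the laws of the samples is at most $m\mathsf H\to0$.
- Where $\min(p,q)<w/2$, the integrand of $\mathsf H$ is at least $(1-2^{-1/2})^2w$. Hence $(p,q)\in\mathcal P$.
- By Cauchy–Schwarz, $|E_pf-E_{p_0}f|\le2(\mathsf H\int f^2\rho)^{1/2}=o(1)$.

**The case $s=\infty$.** Here $d>4$. Take $f=(d'/d)f_0$, so that $E_{p_0}f=d'\ell$. Since $d'/d\ge1/2$, we have $|\sigma(f)-\sigma(f_0)|\le e^{-|f_0|/2}$. Therefore

$$\mathsf H\le2\int\rho\,e^{-|f_0|/2}\le4\int\sqrt{p_0q_0}=4m^{-d/4}.$$

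**Construction for $s<\infty$.** Choose $r>s$ with $\kappa(r)<d$. Then choose $T$ slightly above $T_r$, so that $b<1$ and $\tau>2/d$. Take $g$ from Lemma 5. Let $L\to\infty$ slowly enough that $L=o(\mu)$ and $L^n\ell=o(R)$. Define

$$\psi(x)=(2\pi r^2)^{-n/2}\int_{[-L,L]^n}g(x_1-t_1)\,e^{-|x'-t'|^2/2r^2}\,dt.$$

By (1) and translation invariance, $\|\psi\|_{\mathcal H_k}\le CL^n$. The first bound of Lemma 5 gives $\|\psi-\psi_0\|_\infty\le m^{-\gamma}$, where

$$\psi_0(x)=\Pr\big(x-\mu e_1+rZ\in[-L,L]^n\big),\qquad Z\sim N(0,I).$$

The second bound of Lemma 5, together with $L=o(\mu)$, gives

$$\int_{|x_1|\le\mu}\psi^2w\le e^{-\tau\mu^2+o(\mu^2)}=m^{-\tau d/2+o(1)}.$$

Also $\psi$ is bounded, and $\int_{|x_1|>\mu}w\le2m^{-d}$ with $d>1$. Hence

$$\int\psi^2w\le m^{-1-\gamma}.\tag{7}$$

Set $f=f_0+u$, where $u(x)=(d'-d)\,\ell\,[\psi(x)-\psi(-x)]$. This function is odd and has norm $o(R)$, so it lies in $h$. Under $p_0$ we have $E\psi_0(X)\to1$ and $E\psi_0(-X)\to0$. Thus $E_{p_0}f=(d'+o(1))\ell$.

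**Bounding $\mathsf H$.** By symmetry it suffices to integrate over $x_1>0$. On this half-space $q_0=w$, and $u=(d'-d)\ell\psi_0+o(1)$ uniformly.

The curve $t\mapsto(\sqrt{\sigma(t)},\sqrt{\sigma(-t)})$ has speed $\frac12\sqrt{\sigma(t)\sigma(-t)}$. For $t$ between $f_0$ and $f_0+u$, we have $\sigma(-t)\le\sigma(-f_0)e^{u_-}$, where $u_-=\max(-u,0)$. So the integrand of $\mathsf H$ is at most $\frac14u^2we^{u_-}$.

Choose $\eta\in(0,1)$ with $\min(d,d')-d\eta>1$. The slab $|x_1-\mu|\le\eta\mu$ has $q_0$-mass at most $e^{-(2-\eta)^2\mu^2/2}\le m^{-d+d\eta}$. Its contribution is therefore at most

$$C\ell^2\,m^{(d-d')_+}\,m^{-d+d\eta}\le m^{-1-\gamma}.$$

Outside the slab, $\psi_0\le m^{-\gamma}$ and so $|u|\le1$. By (7), the contribution there is at most $C\int u^2w\le C\ell^2m^{-1-\gamma}$. This proves (6). ∎

## 8 Combining the Bounds

**Corollary 1.**

1. *If $d<\kappa(s)$, the discriminator estimate is consistent uniformly over $\mathcal P$, and a certificate reports $d\log m-o(1)$ on the benchmark with probability tending to one.*
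2. *If $d>\kappa(s)$, then for every constant $M>0$ and every estimator $\widehat{KL}$,*
$$\sup_{\mathcal P}\Pr\big(|\widehat{KL}-KL(p\|q)|>M\log m\big)\ge\tfrac12-o(1).$$
3. *If $d>\kappa(s)$ and $s<\infty$, then for each $\varepsilon>0$, every certificate is at most $(1+\varepsilon)\log m$ on the benchmark with probability tending to one. Some certificate attains $(1-o(1))\log m$.*

*Proof.* Item 1 is Theorem 1. For item 2, apply Theorem 2 with $d'=d+3M$. No value is within $M\ell$ of both divergences, and the two sample laws are $o(1)$ apart in total variation. For the upper limit in item 3, apply Theorem 2 with $d'=1+\varepsilon/2$.

For attainment, let $E=\{x_1>\mu-\sqrt\mu\}$, and let $\hat p$ be the fraction of the $X_i$ in $E$. Report $(\hat p-m^{-1/4})\log(m/\ell)-\log2$ if no $Y_i$ lies in $E$, and report $0$ otherwise.

If $q(E)>\ell/m$, the first case has probability at most $1/m$. If $q(E)\le\ell/m$, validity follows from Chebyshev's inequality and the data processing bound $KL(p\|q)\ge p(E)\log(1/q(E))-\log2$. On the benchmark, $p_0(E)\to1$ and $mq_0(E)=m^{1-d+o(1)}\to0$, so the report is $(1-o(1))\ell$. ∎

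For a Gaussian kernel, the best certifiable value is thus not monotone in the true divergence. It follows the truth up to $\kappa(s)\log m$ and then drops to $\log m$. Past the threshold, any method that avoids overestimation on $\mathcal P$ must underestimate the benchmark by a factor of at least $d-o(1)$.

## 9 Numerical Values

Evaluating (4) gives the following rounded values. They are not used in the proofs.

| bandwidth $s$ | $0$ | $0.5$ | $1$ | $2$ | $4$ | $8$ | $16$ | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| $\kappa(s)$ | $1$ | $1.04$ | $1.16$ | $1.55$ | $2.33$ | $3.16$ | $3.68$ | $4$ |

The three experiments of [1] have $KL/\log m\approx0.15$, $1.6$ and $7.2$. The first value is below every threshold, the second is in the range where the kernel decides, and the third is above every threshold. This comparison is only illustrative, since our results are asymptotic and [1] does not list the covariances it used.

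## 10 Conclusions & Discussion

On the Gaussian benchmark, restricting the discriminator to an RKHS ball multiplies the measurable range of the divergence by exactly $\kappa(s)$. Smoothness alone does not produce this gain: the Cauchy kernel is real analytic and has $\kappa=1$. Rescaling $k$ leaves the threshold unchanged, so the supremum of the kernel, which [1] penalizes, does not determine it either. The relevant quantity is the Gaussian decay rate of the spectrum. Beyond the threshold, no sharper deviation bound, different loss or different penalty can repair the estimate.

The lower bound covers every estimator, including those with learned kernels. The upper bound is for a fixed kernel and exact optimization. Both assume a fixed dimension and a subpolynomial radius. We have not treated the critical case $d=\kappa(s)$, or radii that grow as a power of $m$.

## References

[1] S. Ghimire, P. K. Gyawali, L. Wang. Analysis of discriminator in RKHS function space for Kullback-Leibler divergence estimation. arXiv:2002.11187, 2020.

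[2] S. Ghimire, A. Masoomi, J. Dy. Reliable estimation of KL divergence using a discriminator in reproducing kernel Hilbert space. *NeurIPS*, 2021.

[3] D. McAllester, K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.

[4] J. Song, S. Ermon. Understanding the limitations of variational mutual information estimators. *ICLR*, 2020.

[5] X. Nguyen, M. J. Wainwright, M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.

[6] S. Sreekumar, Z. Goldfeld. Neural estimation of statistical divergences. *JMLR*, 2022.

[7] F. Bach. A spectral framework for closed-form relative density estimation. arXiv:2605.10668, 2026.

[8] H. Holzmann, A. Meister. Local polynomial density ratio estimation. arXiv:2609.38412, 2026.

[9] F. Bach. Regularized variational and spectral log-density-ratio estimation in the Gaussian location model. arXiv:2607.01895, 2026.

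[10] B. Rhodes, K. Xu, M. U. Gutmann. Telescoping density-ratio estimation. *NeurIPS*, 2020.

[11] K. Choi, M. Liao, S. Ermon. Featurized density ratio estimation. *UAI*, 2021.

[12] D. Batenkov, L. Demanet, H. N. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 2019.

[13] Y. Ameur, H. Hedenmalm, N. Makarov. Berezin transform in polynomial Bergman spaces. *Comm. Pure Appl. Math.*, 2010.

[14] W. H. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 1995.

[15] I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 2006.

[16] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[17] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

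[18] R. Adams, J. Fournier. *Sobolev Spaces*, 2nd ed. Academic Press, 2003.

[19] L. Mescheder, S. Nowozin, A. Geiger. Adversarial variational Bayes. *ICML*, 2017.

## Appendix A: Constructing the Potential

We use the identities $\sum\alpha_j\zeta^j=\frac4\pi\arctan\zeta$ and $\sum\alpha_j\cos j\theta=\operatorname{sgn}\cos\theta$.

### Proof of Lemma 1

**Step 1: the domain.** Write $\omega=t+i\theta$, with $\theta$ taken modulo $2\pi$. Set

$$z(\omega)=\sum a_j\cosh j\omega,$$

which converges for $|t|<2T$.

For $u>\operatorname{arsinh}(r/2)$, expand $(\beta\sinh^2u-1)^{-1}$ as a geometric series and use $\sinh^{-2}u=4\sum_{\nu\ge1}\nu e^{-2\nu u}$. This gives

$$\frac1{\beta\sinh^2u-1}=\sum_{\nu\ge1}\lambda_\nu e^{-2\nu u},\qquad\lambda_\nu>0,\tag{8}$$

where the $\lambda_\nu$ depend only on $\beta$. Substitute $u=jT$ and sum over $j$ first. The addition formula for the arctangent gives

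$$z(\omega)=\Phi(\cosh\omega),\qquad\Phi(\xi)=\frac2\pi\sum_{\nu\ge1}\lambda_\nu\arctan\frac{\xi}{S_\nu},\qquad S_\nu=\sinh2\nu T.\tag{9}$$

On the strip $|\operatorname{Im}\xi|<S_1$, each term $S_\nu/(S_\nu^2+\xi^2)$ has positive real part, so $\operatorname{Re}\Phi'>0$. Integrating along segments shows that $\Phi$ is injective on the strip. It maps each axis into itself, and $\operatorname{Re}\Phi'>0$ then shows that it preserves each quadrant.

Let $\Omega$ be the image under $\Phi$ of the open ellipse with semiaxes $\cosh T$ and $\sinh T$. Since $c=\Phi(1)$ and $b=\Phi(\cosh T)$, the claims about $c$, $b$ and $\Omega$ follow. The map $z(\omega)$ takes the cylinder $0<t<T$ conformally onto $\Omega\setminus[-c,c]$.

**Step 2: the gradient.** Define

$$F(\omega)=\sum a_jB_j\,\frac{\sinh j(T-\omega)}{\sinh jT}.$$

Because $a_jB_j=\alpha_j+a_j$, the difference $F-\frac4\pi\arctan e^{-\omega}$ extends holomorphically to $|t|<2T$. So $F$ is smooth on the closed cylinder, except for logarithmic singularities at $\omega=\pm i\pi/2$. Its real part is bounded. Writing $z(\omega)=x+iy$, the boundary values are

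$$F=-i\beta y\quad(t=T),\qquad\operatorname{Re}F=x+\operatorname{sgn}x\quad(t=0,\ x\ne0).\tag{10}$$

On $t=T$, the closed form $\operatorname{Re}(F\,dz)$ equals $\beta y\,dy$, so it has no period. Let $V$ be its primitive, normalized so that $V=\beta y^2/2$ on $t=T$. Then $V$ is harmonic inside the cylinder and continuous on its closure, and $V_x-iV_y=F$.

By (10), $V=(|x|+1)^2/2-\tau'$ on $t=0$, for some constant $\tau'$. The values on the two sides of $[-c,c]$ therefore agree. Extending by $\beta y^2/2$ outside $\Omega$ gives a continuous function on $\mathbb C$. It is even in $x$ and in $y$, because $z$ and $F$ both commute with conjugation and change sign under $\omega\mapsto\omega+i\pi$.

**Step 3: the constant.** The average of $V$ over $\theta$ is an affine function of $t$. By Parseval's identity, it equals $\frac14\sum a_j^2B_j^2-\tau'$ at $t=0$ and $\frac14\sum a_j^2B_j$ at $t=T$. Its slope is the average at $t=T$ of $\operatorname{Re}(Fz')=\beta y\operatorname{Im}z'$, namely

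$$\tfrac12\sum j\,a_j^2B_j\coth jT.$$

Comparing these three quantities gives $\tau'=\tau$.

**Step 4: the two ceilings.** Consider the rectangle $0<t<T$, $|\theta|<\pi/2$, which corresponds to $x>0$. The bounded harmonic function $\operatorname{Re}F$ equals $x+1$ on the side $t=0$ and vanishes on the other three sides. Apply the maximum principle to $\operatorname{Re}F$ and to $x+1-\operatorname{Re}F$. This gives

$$0<V_x<x+1\qquad\text{on }(\Omega\setminus[-c,c])\cap\{x>0\}.$$

On $(0,c)$ we have $V_x=x+1$.

Starting from a point of $\Omega$ with $x\ge0$ and moving right, $V-\beta y^2/2$ thus increases strictly until it reaches $0$ on $\partial\Omega$. This proves item 2. For real $x>c$, the function $V(x)-(x+1)^2/2$ is strictly decreasing. This proves item 3.

**Step 5: subharmonicity.** By (10), $V$ is $C^1$ across the analytic curve $\partial\Omega$. Its Laplacian is $0$ on one side and $\beta$ on the other. So $V$ is subharmonic off $[-c,c]$.

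On the upper side of this segment, where $t=0$ and $0<\theta<\pi$, we have

$$V_y=-\operatorname{Im}F=\sum\alpha_j\frac{B_j}{B_j-1}\coth(jT)\sin j\theta.$$

By (8) and $\coth u=1+2\sum_{\nu\ge1}e^{-2\nu u}$, we can write $\frac{B_j}{B_j-1}\coth jT=\sum_{\nu\ge0}\lambda'_\nu e^{-2\nu jT}$ with $\lambda'_\nu\ge0$. Hence, for $\theta\ne\pi/2$,

$$V_y=\frac4\pi\sum_{\nu\ge0}\lambda'_\nu\operatorname{Im}\arctan\big(e^{-2\nu T+i\theta}\big)\ge0.$$

Since $V$ is even in $y$, the segment contributes the nonnegative measure $2V_y(x,0^+)\,dx$ to $\Delta V$, away from $0$ and $\pm c$. These three points are removable because $V$ is continuous. ∎

### Proof of Lemma 2

The series (4) converge locally uniformly in $(r,T)$, so $b$ and $\tau$ are continuous. By (9),

$$b=\frac2\pi\sum_\nu\lambda_\nu\arctan\frac{\cosh T}{\sinh2\nu T},$$

which is strictly decreasing in $T$. By (4), $b\to\infty$ as $T\downarrow\operatorname{arsinh}(r/2)$, and $b\to0$ as $T\to\infty$. So $T_r$ exists, is unique, and depends continuously on $r$. Hence $\kappa$ is continuous.

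At $T=T_r$, Lemma 1 gives $(c+1)^2/2-\tau=V(c)<0$ and $0=V(1)<2-\tau$. Therefore

$$\tfrac12<\tfrac12(c+1)^2<\tau<2,\tag{11}$$

and $1<\kappa<4$.

**The limit $r\to0$.** For each fixed $T>0$ we have $b\to0$, so $T_r\to0$. The function $\Phi$ is concave on $[0,\infty)$ and vanishes at $0$. Thus $c=\Phi(1)\ge1/\cosh T_r\to1$. By (11), $\tau\to2$ and $\kappa\to1$.

**The limit $r\to\infty$.** Here $T=T_r\to\infty$. From $B_j-1\ge(B_1-1)\sinh^2jT/\sinh^2T$ we get

$$|a_j|\cosh jT\le e^{-(j-1)T}a_1\cosh T.$$

So $b=1$ forces $B_1-1\sim\frac4\pi\cosh T$, and $B_1/T\to\infty$. Since $B_j\ge j^2B_1$,

$$\frac{B_j(B_j-1+2jT\coth jT)}{(B_j-1)^2}\to1\qquad\text{uniformly in }j.$$

Hence $\tau\to\frac14\sum\alpha_j^2=\frac12$, and $\kappa\to4$. ∎
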